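\documentclass[10pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newcommand{\nn}{\mathbf{n}}

\title{Equal Look Angles and the Order of the Optimal Miss in\\ Simultaneous Capture of a Maneuvering Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask from which directions a team of constant-speed interceptors can reach a slower, evading target at one instant, when that instant is free and all lateral accelerations are bounded. Both sides observe each other exactly. Suppose that the target's acceleration can jump, or that the interceptors' accelerations are rate limited. We prove that, in the plane, the target can prevent every simultaneous capture in which the terminal look angles are not all equal, however large the interceptors' bounds are. Conversely, interceptors that are sufficiently agile and start sufficiently many turning radii away can achieve every pattern with equal look angles, against every target maneuver. They need no leader, and agree on a single integer over a switching network. For such teams we also bound the optimal miss of every pattern from both sides, in every dimension. Without rate limits it is of order $\Delta^3b^3v_0^2/a^4$. Here $a$ and $b$ are the acceleration bounds of the interceptors and the target, $v_0$ is the target's speed, and $\Delta$ is, in the plane, the spread of the tangents of the look angles.
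\end{abstract}

\section{Introduction}
Two benefits are usually expected of a cooperative salvo: the interceptors arrive together, and they arrive from different directions. A constant-speed vehicle has to obtain both by steering alone. Guidance laws for the time of arrival go back to \cite{JLT06,JLT10}, and many later designs let the team find a common time through consensus.

Against a stationary target the subject is well developed. Consensus-based geometrical rules appear in \cite{Zadka}, and curvature bounds are included in \cite{Xiao}. The authors of \cite{Rando} prescribe the final headings as well. They fix the common time by max-consensus, and point out that a curved approach gives first-order control of the arrival time. For moving targets, deviated pursuit was used to impose the time and angle of impact in \cite{Livermore}, and relative intercept angles within a team were treated in \cite{Shaferman,WangChen}. Guarantees against every admissible maneuver are known for a single pursuer. Examples are Cockayne's criterion for point capture \cite{Cockayne}, the conditions of \cite{Hayoun} for linearized engagements, and the directional capture law of \cite{WangKrstic}, which controls the speed.

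Our starting point is the leaderless design of Sinha and Kumar \cite{SK}, which aims at simultaneous capture of a maneuvering target. Their interceptors reach consensus in the time-to-go of deviated pursuit, each with its own look angle $\delta_i$, and the time of impact is not assigned in advance. Their command divides by the line-of-sight rate and is not shown to be bounded. Their formula for the rate of the time-to-go suggests an obstacle. On a collision course the coefficient of the interceptor's acceleration vanishes, while that of the target's acceleration reduces to $-t_{\mathrm{go}}\tan\delta_i/v_0$. A maneuver therefore separates two times-to-go at a rate proportional to $\tan\delta_i-\tan\delta_j$, just when the interceptors are least able to respond.

We show that this effect limits every guidance law, and that for an agile team it is the only limit. To our knowledge, neither the feasible patterns nor the optimal miss were known before. The contributions are as follows.
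\begin{itemize}
\item Each pattern of terminal velocities is assigned a defect $\Delta$, which in the plane is $\max_{i,j}|\tan\delta_i-\tan\delta_j|$. If the target's acceleration can jump, or the interceptors are rate limited, one evasion strategy prevents all simultaneous captures with $\Delta>0$ (Corollary~\ref{cor:rigid}). Interceptors of equal speed can then arrive from at most two directions, and no team can arrive from directions that surround the target.
\item For sufficiently agile interceptors that do not start too close, we construct a leaderless guidance law that respects all bounds. It achieves any given pattern with $\Delta=0$ exactly, against every admissible maneuver. Communication ends at a predefined time (Theorem~\ref{thm:upper}).
\item Under the same assumptions, the optimal miss of every pattern lies between $\Phi(c\Delta)$ and $\Phi(C\Delta)$ for one explicit function $\Phi$. The constants do not depend on the size of the team or on the acceleration and rate bounds (Theorem~\ref{thm:value}).
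\item In the design model of \cite{SK}, the target's acceleration has a rate bound $J$ and the interceptors' has none. Under the same assumptions, unequal look angles are then feasible above an acceleration threshold of order $\sqrt{\Delta Jv_0}$, and infeasible below it.
\end{itemize}
All results hold for the nonlinear kinematics, in any dimension $d\ge2$. Section~\ref{sec:background} formulates the problem. Sections~\ref{sec:lower} and~\ref{sec:upper} give the strategies of the target and of the team, Section~\ref{sec:value} combines them, and Section~\ref{sec:end} concludes.

\section{Background and Problem Formulation}\label{sec:background}

\subsection{Kinematics of the Engagement}
The target has index $0$, and the interceptors have indices $1,\dots,n$, where $n\ge2$. They are points of $\mathbb R^d$ that move according to
\begin{equation}\label{eq:kin}
\dot x_j=V_j,\qquad \dot V_j=A_j,\qquad |V_j|=v_j,
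\end{equation}
with constant speeds. We choose units in which $v_0=1$, and assume that $v_i>1$ for $i\ge1$. Put
\[
g=\min\{1,v_1-1,\dots,v_n-1\},\qquad \nu=\max_i v_i,\qquad r_i=|x_i-x_0|,\qquad \mu=\max_i r_i .
\]
A \emph{simultaneous capture} is an instant at which $\mu=0$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $d,g,\nu$. They may change from line to line.

A vehicle has \emph{bounds} $(a,L)$, with $0<a<\infty$ and $0<L\le\infty$, if $|A|\le a$ and, when $L<\infty$, the acceleration is Lipschitz and the component of $\dot A$ normal to $V$ has norm at most $L$. In the plane these are bounds on the lateral acceleration and on its rate. For example, a first-order autopilot with a bounded command has $L<\infty$. The interceptors have bounds $(a,L)$ and the target has bounds $(b,J)$. Motions that obey them are \emph{admissible}.

A \emph{state} of an interceptor is a triple $(x,V,A)$ with $|V|=v_i$, $A\perp V$ and $|A|\le a$. Its initial acceleration is taken to be zero if $L=\infty$. If $J<\infty$, the target starts with zero acceleration.

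Up to a constant factor, the change that the two sides can make to their accelerations in a time $s>0$ is
\[
\alpha(s)=\min\{a,Ls\},\qquad \beta(s)=\min\{b,Js\}.
\]
Both functions are nondecreasing, and at most double when $s$ doubles. For $\Delta\ge0$ define
\begin{equation}\label{eq:Phi}
\varphi(\Delta,s)=\Delta\,s^2\beta(s)-a\,s^3\alpha(s),\qquad \Phi(\Delta)=\sup_{s>0}\varphi(\Delta,s).
\end{equation}
Then $\Phi$ is nondecreasing, $\Phi(0)=0$, and $k\,\Phi(\Delta)\le\Phi(k\Delta)$ for $k\ge1$.

\subsection{Patterns and Look Angles}
A \emph{pattern} is a tuple $U=(U_0,\dots,U_n)$ of vectors with $|U_j|=v_j$. Let $p_j=U_j/v_j^2$. For $i\ge1$ define $\omega_i$ and $q_i$ by
\begin{equation}\label{eq:q}
\omega_i=1-p_i\cdot U_0\in[g/2,2],\qquad p_i=(1-\omega_i)U_0+\omega_iq_i,
\end{equation}
so that $q_i\perp U_0$. The \emph{defect} of the pattern is
\[
\Delta(U)=\max_{1\le i,j\le n}|q_i-q_j|.
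\]
It is bounded, Lipschitz in $U$, and unchanged by a common rotation. We write $\Delta(t)$ for the defect of $(V_0(t),\dots,V_n(t))$.

If a capture occurs with velocities $U$, the $i$th line of sight tends to the direction of $U_i-U_0$. The terminal look angle $\delta_i$ is thus the angle from $U_i-U_0$ to $U_i$. It is acute, and \eqref{eq:q} gives $|q_i|=|\tan\delta_i|$. In the plane $q_i$ is $-\tan\delta_i$ times the left unit normal of $U_0$. Hence
\[
\Delta(U)=\max_{i,j}|\tan\delta_i-\tan\delta_j|\qquad(d=2),
\]
and the defect vanishes exactly when the signed look angles are equal.

\begin{lemma}\label{lem:circle}
$\Delta(U)=0$ if and only if the points $0,U_0,\dots,U_n$ lie on one circle or one line. In that case the $U_i$ take at most two values for each speed. Moreover, the relative velocities $U_i-U_0$ are either all parallel to $U_0$ or all in one open half-plane.
\end{lemma}
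\begin{proof}
By \eqref{eq:q}, $p_i-p_0=\omega_i(q_i-U_0)$. Since $q_i\perp U_0$, two such vectors are parallel exactly when the corresponding $q_i$ are equal. So $\Delta=0$ means that $p_0,\dots,p_n$ are collinear. The inversion $p\mapsto p/|p|^2$ exchanges lines with circles and lines through the origin, which proves the first claim. Such a curve meets a sphere centered at the origin at most twice. Finally, the chords of a circle that start at $U_0$ lie strictly on one side of the tangent there.
\end{proof}

\subsection{Prediction of a Vehicle's Motion}
The \emph{prediction} $\hat x$ made at time $t$ continues a vehicle's motion as follows. If its rate bound is finite, $\hat x$ is the uniform circular or straight motion with the same position, velocity and acceleration at $t$. If its rate bound is infinite, $\hat x$ is the straight motion with the same position and velocity. Let $\hat V=\dot{\hat x}$. The error along the velocity is one order smaller than the error across it.

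\begin{lemma}\label{lem:pred}
For a vehicle with speed in $[1,\nu]$ and bounds $(a,L)$, and for $0<s\le3/a$, the errors at time $t+s$ satisfy
\[
|V-\hat V|\le Cs\,\alpha(s),\qquad |x-\hat x|\le Cs^2\alpha(s),\qquad |(x-\hat x)\cdot V(t)|\le Ca\,s^3\alpha(s).
\]
For the target, the same holds with $b,\beta$ in place of $a,\alpha$.
\end{lemma}
\begin{proof}
Let $y=V-\hat V$, so that $|y|\le2as$. If $L<\infty$, then $\ddot V=-|A|^2V/v^2+j$ with $|j|\le L$, and $\hat V$ solves the same equation with $j=0$. Therefore $|\ddot y|\le L+a^2|y|+2a|\dot y|$. Gronwall's inequality for $a|y|+|\dot y|$ gives $|\dot y|\le CLs$, and the first bound follows.

Since $|V|=|\hat V|$, we have $y\cdot(V+\hat V)=0$. Hence $|y\cdot V(t)|=\frac12|y\cdot(2V(t)-V-\hat V)|\le as|y|$. Integration gives the other two bounds.
\end{proof}

\subsection{The Salvo Problem}
A \emph{team strategy} assigns admissible motions of the interceptors to each admissible motion of the target, without anticipation. That is, if two target motions agree up to time $t$, so do the responses.

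\begin{problem}\label{prob}
Given a pattern $U$ and initial states, find the infimum $\mathscr M(U)$ of the numbers $m$ for which some team strategy has the following property. For each admissible target motion there are a time $T$ and a rotation $R$ such that
\begin{equation}\label{eq:goal}
\mu(T)\le m,\qquad V_j(T)=RU_j\quad(j=0,\dots,n).
\end{equation}
In particular, decide whether $U$ is \emph{feasible}, meaning that $m=0$ can be guaranteed.
\end{problem}
In the plane, \eqref{eq:goal} prescribes the impact angles relative to the target's heading. The time $T$ may depend on the maneuver. The agility of the team is measured by a number $\lambda\ge1$.

\begin{assumption}\label{asm}
$a\ge\lambda b$, $L\ge\lambda J$ and $L\ge a^2$. The case $L=J=\infty$ is allowed.
\end{assumption}
The last inequality says that the time $a/L$ needed to reach full acceleration is at most the turning time scale $1/a$.

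\section{Limits on a Salvo when the Target Evades}\label{sec:lower}
In a final interval of length $s$, the target can separate the times-to-go by an amount of order $\Delta s^2\beta(s)$. By Lemma~\ref{lem:pred}, an interceptor can correct only $O(as^3\alpha(s))$ of it. The next theorem turns this comparison into a bound that holds at all times.

\begin{theorem}\label{thm:lower}
There is a constant $c$ with the following property. Consider the engagement \eqref{eq:kin} under Assumption~\ref{asm} with $\lambda=1$. Let $0<\kappa\le c/a$ and $r_1(0)>\kappa\Delta(0)$. Then the target has a strategy which ensures, against every team strategy, that
\begin{equation}\label{eq:lower}
\mu(t)\ge\varphi\bigl(c\Delta(t),\kappa\Delta(t)\bigr)\qquad\text{whenever }\Delta(t)>0 .
\end{equation}
\end{theorem}
\begin{proof}
Put $\rho(t)=\kappa\Delta(t)$ and $D=g/(2a)$. The function $\Delta(t)$ is bounded by $C$ and is $Ca$-Lipschitz. For small $c$, therefore,
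\begin{equation}\label{eq:rho}
\rho\le g^2/(12a),\qquad \rho\text{ is }(g/12)\text{-Lipschitz}.
\end{equation}

\emph{The strategy.} The target flies straight until $r_1=\rho$. It then maneuvers for a time $D$, and starts over. To describe one maneuver, let $s$ be the time since its start. Let $\rho_0,\Delta_0,p_l,\omega_l,q_l$ be the values at $s=0$, and let $\hat x_l$ be the prediction of interceptor $l$ made at $s=0$. For real $s$ define
\[
F_l(s)=\omega_l^{-1}\,p_l\cdot\bigl(x_0(0)+sV_0(0)-\hat x_l(s)\bigr),\qquad s_0=F_1(0)=O(\rho_0).
\]
Since $p_l\cdot\hat V_l(s)=1-|\hat V_l(s)-V_l(0)|^2/(2v_l^2)$, we have
\begin{equation}\label{eq:F}
F_l'(s)=-1+O(a^2s^2).
\end{equation}
If $\Delta_0=0$, the maneuver is straight flight. Otherwise choose $i,j$ with $|q_i-q_j|=\Delta_0$, ordered so that $F_i(s_0)\ge F_j(s_0)$. Let $\nn=(q_i-q_j)/\Delta_0$. The target turns toward $\nn$, in the plane of $V_0(0)$ and $\nn$, with lateral acceleration $\min\{b,Js,J(D-s)\}$.

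This motion is admissible. Each maneuver is fixed at its start and has length $D$, so the strategy and any team strategy together determine a motion on $[0,\infty)$.

\emph{The instants that matter.} The initial relative speed of interceptor $1$ is at least $g$, and its relative acceleration is at most $2a$. For $0\le s\le D$, it follows that
\begin{equation}\label{eq:r1}
r_1(s)\ge\max\{gs/2-\rho_0,\ \rho_0-(\nu+1)s\}.
\end{equation}
By \eqref{eq:rho}, $r_1>\rho$ at the end of each maneuver. Hence $r_1\ge\rho$ between maneuvers.

Whenever $r_1\ge\rho/4$, inequality \eqref{eq:lower} holds for small $c$, since $\varphi(c\Delta,\rho)\le c\Delta b\rho^2$ and $b\rho\le1$. It remains to consider an instant $s$ of a maneuver with $r_1(s)<\rho(s)/4\le\rho_0/4+gs/48$. Then \eqref{eq:rho} and \eqref{eq:r1} give $\rho_0>0$ and
\begin{equation}\label{eq:window}
\frac{\rho_0}{2(\nu+1)}\le s\le\frac{3\rho_0}{g}\le\frac D2,\qquad |\rho(s)-\rho_0|\le\frac{\rho_0}4 .
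\end{equation}
In particular $s\asymp\rho(s)$ and $\Delta_0\asymp\Delta(s)$.

\emph{The miss at such an instant.} Up to time $s$, the target's lateral acceleration is $\beta(\cdot)$, and it has turned through an angle of at most $s\beta(s)$. Thus
\[
x_0(s)=x_0(0)+sV_0(0)+y\,\nn+O\bigl(s^3\beta(s)^2\bigr),\qquad y=\int_0^s(s-\tau)\beta(\tau)\,d\tau\asymp s^2\beta(s).
\]
We have $\beta\le\alpha\le a$ and $p_l\cdot\nn=\omega_l\,q_l\cdot\nn$. The last bound of Lemma~\ref{lem:pred} therefore gives, for each $l$,
\begin{equation}\label{eq:key}
F_l(s)+y\,q_l\cdot\nn=\omega_l^{-1}p_l\cdot\bigl(x_0(s)-x_l(s)\bigr)+O\bigl(as^3\alpha(s)\bigr)=O\bigl(\mu(s)+as^3\alpha(s)\bigr).
\end{equation}
Since $as\le1$ and $L\ge a^2$, we also have $a^2s\le\alpha(s)$. So \eqref{eq:F} and the case $l=1$ of \eqref{eq:key} yield $|s-s_0|\le C(\mu(s)+s^2\alpha(s))$.

By \eqref{eq:window}, $s_0=O(s)$, so the derivative of $F_i-F_j$ is $O(a^2s^2)$ between $s_0$ and $s$. The choice of the order of $i,j$ now gives
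\[
F_i(s)-F_j(s)\ge-C\bigl(\mu(s)+as^3\alpha(s)\bigr).
\]
Subtracting \eqref{eq:key} for $j$ from \eqref{eq:key} for $i$, we obtain $y\Delta_0\le C(\mu(s)+as^3\alpha(s))$. By \eqref{eq:window}, the current values of $\Delta$, $\rho$ and $\mu$ satisfy
\[
\Delta\,\rho^2\beta(\rho)\le C\bigl(\mu+a\rho^3\alpha(\rho)\bigr).
\]
This is \eqref{eq:lower} for $c\le1/C$.
\end{proof}

The following consequence needs no relation between the bounds of the two sides.

\begin{corollary}\label{cor:rigid}
Suppose that $J=\infty$ or $L<\infty$, and that $r_1(0)>0$. Then the target has a strategy under which every simultaneous capture has zero defect. The velocities at such a capture obey the restrictions of Lemma~\ref{lem:circle}.
\end{corollary}
\begin{proof}
Increasing $a$ or $L$, or decreasing $J$, only helps the team. We may therefore assume that Assumption~\ref{asm} holds with $\lambda=1$, and that $J$ and $L$ are both infinite or both finite. In the first case the right side of \eqref{eq:lower} is $\kappa^2\Delta^3(cb-a^2\kappa)$. In the second case it is $\kappa^3\Delta^4(cJ-aL\kappa)$ once $\kappa$ is small, because $\Delta$ is bounded. For small $\kappa$, we have $r_1(0)>\kappa\Delta(0)$, and the relevant expression is positive for all $\Delta>0$.
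\end{proof}
The team strategy in these results may be centralized. No improvement of the network or of the consensus protocol can remove the obstruction.

\section{Cooperative Salvo with Bounded Commands over Switching Networks}\label{sec:upper}
We now construct a guidance law that matches Theorem~\ref{thm:lower}. The interceptors follow circular arcs that end at a predicted impact point. Each time the time-to-go has halved, they revise the point, the time of impact and the arcs. Curved approaches and a preliminary max-consensus are also used in \cite{Rando}, for a fixed destination. The step specific to a maneuvering target is the revision \eqref{eq:update} of the common time.

\subsection{Two Steering Results}
The first lemma is used far from the target.

\begin{lemma}\label{lem:transfer}
There is a constant $K$ with the following property. If $L\ge a^2$ and $H=K/a$, then any two states of interceptor $i$ whose positions are at most $(v_i-g/4)H$ apart are joined by an admissible motion of duration exactly $H$.
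\end{lemma}
\begin{proof}
Fix unit vectors $e_1,\dots,e_m$ whose convex hull contains the ball of radius $1-g/(8\nu)$ about the origin. A planar ramp changes the acceleration from or to zero within a time $1/a$. A turn through an angle $\vartheta\le\pi$ between two straight legs can be made in time $t_*=(\pi v_i+1)/a$, with lateral acceleration $(\vartheta/\pi)\,a\min\{1,at,a(t_*-t)\}$.

Ramp the initial acceleration to zero, turn to $e_1,\dots,e_m$ in succession, and then turn and ramp to the final velocity and acceleration. This takes a time $t'=O(1/a)$, and causes a displacement $X'$ with $|X'|\le v_it'$.

Let $X$ be the required displacement. For large $K$, the vector $(X-X')/(v_i(H-t'))$ lies in the above ball, so it is a convex combination $\sum_l\theta_le_l$. For each $l$, insert a straight leg of duration $\theta_l(H-t')$ when the heading is $e_l$.
\end{proof}

The second lemma moves an interceptor from one arc to a nearby one. It is stated for arcs of unit acceleration, and the unit of time will be chosen accordingly.

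\begin{lemma}\label{lem:arc}
There are constants $\varepsilon_0\le1$ and $C_0\ge1$ with the following property. Let $a\ge C_0$, $L\ge a^2$, $0<h\le\varepsilon_0$ and $\varepsilon=\varepsilon_0\min\{1,Lh\}$. Let $\Gamma$ be a circular motion with speed $v\in[1,\nu]$ and $|\ddot\Gamma|=1$, and let $e=\dot\Gamma(0)/v$. Suppose that a state $(X,V,A)$ with speed $v$ satisfies
\begin{equation}\label{eq:box}
|A-\ddot\Gamma(h)|\le\varepsilon,\quad |V-\dot\Gamma(h)|\le\varepsilon h,\quad |X-\Gamma(h)|\le\varepsilon h^2,\quad |(X-\Gamma(h))\cdot e|\le\varepsilon h^3 .
\end{equation}
Then an admissible motion of duration $h$, with acceleration at most $C_0$, joins $(\Gamma(0),\dot\Gamma(0),\ddot\Gamma(0))$ to $(X,V,A)$.
\end{lemma}
\begin{proof}
We seek the velocity in the form $f(t)+\Psi(f(t))e$, where $f\perp e$ and $\Psi(f)=\sqrt{v^2-|f|^2}$. With $\nn=\ddot\Gamma(0)$, the circle itself corresponds to $f_*(t)=v\sin(t/v)\,\nn$.

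Let $f_0$ be the $e^\perp$-valued polynomial of degree at most four such that $f_0(0)=\dot f_0(0)=0$, and such that $\dot f_0(h)$, $f_0(h)$ and $\int_0^hf_0$ are the components normal to $e$ of $A-\ddot\Gamma(h)$, $V-\dot\Gamma(h)$ and $X-\Gamma(h)$. It exists and is unique, because $t^2(h-t)^2$ has nonzero integral. By scaling, $|f_0^{(k)}|\le C\varepsilon h^{1-k}$ on $[0,h]$ for $k=0,1,2$.

Let $\chi(s)=s^2(1-s)^2(2s-1)$. It has double zeros at $0$ and $1$, with $\int_0^1\chi=0$ and $\chi_1:=\int_0^1s\chi(s)\,ds>0$. For a constant $B\ge1$ to be chosen, consider
\[
f(t)=f_*(t)+f_0(t)+\sigma h\,\chi(t/h)\,\nn,\qquad |\sigma|\le B\varepsilon .
\]
We require $B\varepsilon_0\le1$, so that $|f|\le Ch\le1/2$ for small $\varepsilon_0$.

For every $\sigma$, the initial state is correct, and so are the components of the final state normal to $e$. The $e$-components of the final velocity and acceleration are then correct too, since they are determined by $|V|=v$, $V\cdot e>0$ and $A\perp V$. The one remaining condition is
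\[
I(\sigma):=\int_0^h\bigl(\Psi(f)-\Psi(f_*)\bigr)\,dt=(X-\Gamma(h))\cdot e .
\]
With implied constants independent of $B$,
\[
\Psi(f)-\Psi(f_*)=-\frac{(f+f_*)\cdot(f-f_*)}{\Psi(f)+\Psi(f_*)}=-\Bigl(\frac tv\,\nn+O(h^3+B\varepsilon h)\Bigr)\cdot(f-f_*),
\]
and $f-f_*=O(B\varepsilon h)$. Hence
\[
I(\sigma)/h^3=-\chi_1\sigma/v+O(\varepsilon)+O\bigl(B\varepsilon(h^2+B\varepsilon)\bigr).
\]
Choose $B$ large and then $\varepsilon_0$ small. This gives $I(-B\varepsilon)>\varepsilon h^3$ and $I(B\varepsilon)<-\varepsilon h^3$, and the intermediate value theorem supplies $\sigma$.

The resulting acceleration is at most $C|\dot f|\le C$. Its derivative is at most $C(|\ddot f|+|\dot f|^2)\le C(1+B\varepsilon/h)\le C+CB\varepsilon_0L$. Both are within the required bounds when $C_0$ is large and $\varepsilon_0$ is small.
\end{proof}

\subsection{Simultaneous Interception with a Prescribed Pattern}
The interceptors share a clock, a coordinate frame, the pattern and the design constants. Each observes its own state and the target's motion. Let $T_s>0$ be any predefined time. The communication graph may be directed and may switch. We require only that $[0,T_s]$ can be divided into $n-1$ intervals, on each of which the union of the graphs is strongly connected.

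\begin{theorem}\label{thm:upper}
There are constants $\lambda$ and $C$ with the following property. Consider the engagement \eqref{eq:kin} under Assumption~\ref{asm}, with $r_i(0)\ge C/a$ for all $i$. For every pattern $U$, there is a team strategy that achieves \eqref{eq:goal} against every admissible target motion, with
\[
m=\Phi\bigl(C\Delta(U)\bigr),\qquad T\le\max\Bigl\{T_s,\ \max_i\frac{2r_i(0)}{v_i-1}\Bigr\}+\frac Ca .
\]
Its only communication is a max-consensus on one integer during $[0,T_s]$. If $m=0$, and in particular if $\Delta(U)=0$, no interceptor meets the target before $T$.
\end{theorem}
\begin{proof}
Write $\Delta=\Delta(U)$, and let $p_i,\omega_i,q_i$ belong to $U$. Put $u_1=\min\{\varepsilon_0,g/(C_0+1)\}$. The statement is invariant under a common change of the units of time and length. We may thus take $a$ to be a fixed constant, so large that
\[
a\ge C_0,\qquad H:=K/a\le\frac{gu_1}{4(\nu+1)} .
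\]
The constant $\lambda$ is chosen last. It makes $b\le a/\lambda$ as small as needed, and in particular $b\le1$. No implied constant below depends on $\lambda$.

For each $i$, fix a circular motion $\Gamma_i$ with $\Gamma_i(0)=0$, $\dot\Gamma_i(0)=U_i$ and $|\ddot\Gamma_i|=1$. To \emph{realign} a rotation $R$ with a unit vector $W$ near $RU_0$ is to compose it with the smallest rotation that takes $RU_0$ to $W$. This changes $R$ by $|W-RU_0|$ in operator norm.

\emph{Step 1: approach and agreement.} Choose a rotation $Q_0$ with $Q_0U_0=V_0(0)$ by a common rule. Obtain $Q_l$ by realigning $Q_{l-1}$ with $V_0(lH)$. The vector $S_i=u_1U_0+\Gamma_i(-u_1)$ satisfies
\[
gu_1/2\le gu_1-u_1^2/2\le|S_i|\le C .
\]
Interceptor $i$ computes an offset $z_l$ at time $lH$, starting from $z_{-1}=x_i(0)-x_0(0)$. The offset first moves radially to the sphere of radius $|S_i|$, in steps of length $(v_i-1)H/2$. It then moves toward $Q_lS_i$ along a shortest arc of that sphere, in steps of length $gH/2$. A step is shortened if it would overshoot.

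The point $Q_lS_i$ moves by an arc of length $O(b)\le gH/4$ per step. Hence $z_l=Q_lS_i$ for all $l\ge N_i$, where
\[
N_i=\Bigl\lceil\max\Bigl\{\frac{T_s}H,\ \frac{2r_i(0)}{(v_i-1)H}+C\Bigr\}\Bigr\rceil .
\]
Throughout, $|z_l|\ge gu_1/2$ and $|z_l-z_{l-1}|\le(v_i-1)H/2$.

During $[0,T_s]$, each interceptor transmits the largest $N_j$ that it knows. In each of the $n-1$ intervals, the set of those that know $N=\max_jN_j$ grows, unless it is already the whole team. So all know $N$ by time $T_s$.

Put $t_0=NH$, $t_1=t_0+H$ and $T_0=t_1+u_1$. In what follows, $\hat z_k$ is the prediction of the target made at time $t_k$. The $k$th \emph{plan} consists of the arcs
\begin{equation}\label{eq:plan}
\pi_i^k(t)=Z_k+E_i^k+R_k\Gamma_i(t-T_k),\qquad Z_k=\hat z_k(T_k),\qquad R_kU_0=\dot{\hat z}_k(T_k).
\end{equation}
The vector $E_i^k$ is the miss that interceptor $i$ has conceded so far. For $k=0$, take $E_i^0=0$ and obtain $R_0$ by realigning $Q_N$.

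For $0\le l<N$, interceptor $i$ uses the interval $[lH,(l+1)H]$ to move to the point $x_0(lH)+HV_0(lH)+z_l$. It arrives there with zero acceleration and, say, its initial velocity. For $l=N$, it moves instead to the state of $\pi_i^0$ at time $t_1$.

Since $R_0=Q_N+O(b)$ and $Z_0=x_0(t_1)+u_1Q_NU_0+O(b)$, the destination is in all cases $x_0((l+1)H)+z_l+O(b)$. Each displacement is therefore at most
\[
H+(v_i-1)H/2+O(b)\le(v_i-g/4)H,
\]
and Lemma~\ref{lem:transfer} provides the motion. At the start of each interval, $r_i\ge gu_1/2-O(b)>(\nu+1)H$. So there is no contact up to time $t_1$.

\emph{Step 2: revision of the plan.} Let $k\ge1$, and put $u=u_k=T_{k-1}-t_k$. Suppose that each interceptor is in the state of $\pi_i^{k-1}$ at time $t_k$, and that
\begin{equation}\label{eq:ind}
0<u\le u_1,\qquad T_{k-1}-t_{k-1}\le3u .
\end{equation}
This is true for $k=1$. Abbreviate $R=R_{k-1}$ and $\beta=\beta(u)\le1$. Every interceptor computes
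\begin{equation}\label{eq:update}
w=\hat z_k(T_{k-1})-Z_{k-1},\qquad \eta=(Rq_1)\cdot w,\qquad T_k=T_{k-1}+\eta,\qquad t_{k+1}=t_k+u/2 .
\end{equation}
It then defines $Z_k$ by \eqref{eq:plan}, and obtains $R_k$ by realigning $R$ with $\dot{\hat z}_k(T_k)$. These quantities depend only on $U$, $N$ and the target's past motion, so all interceptors obtain the same values.

The motion that follows the target until $t_k$ and $\hat z_k$ afterwards is admissible. Apply Lemma~\ref{lem:pred} to it between $t_{k-1}$ and $T_{k-1}$. As $RU_0=V_0(t_{k-1})+O(u)$, we obtain
\begin{equation}\label{eq:w}
w=O(\beta u^2),\qquad w\cdot RU_0=O(\beta u^3),\qquad \dot{\hat z}_k(T_{k-1})=RU_0+O(\beta u).
\end{equation}
Since $|\ddot{\hat z}_k|\le1$, it follows that
\begin{equation}\label{eq:shift}
\eta=O(\beta u^2),\qquad R_k-R=O(\beta u),\qquad Z_k-Z_{k-1}=w+\eta RU_0+O(\beta u^3).
\end{equation}
For large $\lambda$, we have $|\eta|\le u/10$. Then $u_{k+1}=u/2+\eta$ lies in $[0.4u,0.6u]$, and \eqref{eq:ind} holds for $k+1$.

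\emph{Step 3: transfer to the new arc.} Take $E_i^k=E_i^{k-1}$ for the moment, and compare $\pi_i^k$ with $\pi_i^{k-1}$ at time $t_{k+1}$. By \eqref{eq:shift}, their velocities and accelerations differ by $O(\beta u)$. For $|s|\le u$ we have $\dot\Gamma_i(s)=U_i+O(u)$ and $\Gamma_i(s)=sU_i+O(u^2)$. The positions therefore differ by
\begin{align*}
Y&=Z_k-Z_{k-1}+R\bigl(\Gamma_i(-u/2-\eta)-\Gamma_i(-u/2)\bigr)+(R_k-R)\Gamma_i(-u_{k+1})\\
&=w+\eta R(U_0-U_i)-u_{k+1}(R_k-R)U_i+O(\beta u^3).
\end{align*}
In particular $Y=O(\beta u^2)$.

We next estimate the component of $Y$ along the path. Because $R_k$ and $R$ are rotations,
\[
RU_i\cdot(R_k-R)U_i=-\tfrac12|(R_k-R)U_i|^2=O(\beta^2u^2).
\]
Also $p_i\cdot(U_0-U_i)=-\omega_i$. Using \eqref{eq:q}, \eqref{eq:update} and \eqref{eq:w}, we find
\begin{equation}\label{eq:cancel}
(Rp_i)\cdot Y=\omega_i\bigl((Rq_i)\cdot w-\eta\bigr)+O(\beta u^3)=\omega_i\,R(q_i-q_1)\cdot w+O(\beta u^3).
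\end{equation}
Thus, when $\Delta=0$, the single shift $\eta$ cancels the leading term for every interceptor at once. The heading $e$ of interceptor $i$ at time $t_k$ is $RU_i/v_i+O(u)$. Hence, for a constant $C_1$,
\begin{equation}\label{eq:along}
|Y\cdot e|\le C_1(\Delta\beta u^2+\beta u^3).
\end{equation}

We apply Lemma~\ref{lem:arc} to the old arc, with $h=u/2$. Its tolerance satisfies
\begin{equation}\label{eq:eps}
\varepsilon\ge\frac{\varepsilon_0}{2a}\,\alpha(u)\ge\frac{\varepsilon_0\lambda}{2a}\,\beta .
\end{equation}
For large $\lambda$, the first three conditions of \eqref{eq:box} therefore hold, and $C_1\beta u^3\le\varepsilon h^3/2$.

If $|Y\cdot e|\le\varepsilon h^3$, the fourth condition holds too, and we keep $E_i^k=E_i^{k-1}$. Otherwise interceptor $i$ \emph{concedes}, by setting $E_i^k=E_i^{k-1}-(Y\cdot e)e$. This removes the $e$-component of $Y$ without increasing $|Y|$. In both cases, Lemma~\ref{lem:arc} brings the interceptor to the state of $\pi_i^k$ at time $t_{k+1}$. This completes the induction. The accelerations match at the junctions, so the whole motion is admissible.

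\emph{Step 4: the outcome.} The $u_k$ decrease geometrically. Hence $t_k$ and $T_k$ have a common limit $T\le t_1+5u_1/4$, which gives the stated bound on $T$. By \eqref{eq:shift}, $R_k$ converges to a rotation $R_\infty$. The vectors $E_i^k$ have increments $O(u_k^2)$, and so converge to some $E_i$. Passing to the limit in \eqref{eq:plan} yields
\[
V_j(T)=R_\infty U_j\quad(j=0,\dots,n),\qquad x_i(T)-x_0(T)=E_i .
\]
After $T$, the interceptors continue in any fixed admissible way.

Suppose that interceptor $i$ concedes at some stage. By \eqref{eq:along}, at that stage
\[
\varepsilon h^3<|Y\cdot e|\le2C_1\Delta\beta u^2 .
\]
Since $a$ is a constant, \eqref{eq:eps} then gives $au^3\alpha(u)\le C_2\Delta\beta u^2$ for a constant $C_2$. Consequently
\[
0<\Delta u^2\beta(u)\le\varphi\bigl((C_2+1)\Delta,u\bigr)\le\Phi\bigl((C_2+1)\Delta\bigr).
\]
The quantity $u_k^2\beta(u_k)$ is multiplied by at most $0.36$ from one stage to the next. Summing from the first concession, we obtain $|E_i|\le4C_1\Phi((C_2+1)\Delta)\le\Phi(C\Delta)$.

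Finally, let $\Phi(C\Delta)=0$, so that $x_i(T)=x_0(T)$. On $[t_1,T]$ the relative acceleration is at most $C_0+1$. For $t_1\le t<T$, the choice of $u_1$ gives
\[
r_i(t)\ge g(T-t)-\tfrac12(C_0+1)(T-t)^2>0 .
\]
Together with Step 1, this excludes any earlier contact.
\end{proof}
The interceptors agree only on when the final phase begins. The time of impact keeps changing with the target's maneuver, and each of them tracks it through \eqref{eq:update} without further messages.

\section{Optimal Miss for Various Vehicle Dynamics}\label{sec:value}
The two strategies together answer Problem~\ref{prob} for agile teams.

\begin{theorem}\label{thm:value}
There are constants $\lambda,c,C$ with the following property. Under Assumption~\ref{asm}, and with $r_i(0)\ge C/a$ for all $i$, every pattern $U$ with defect $\Delta$ satisfies
\begin{equation}\label{eq:value}
\Phi(c\Delta)\le\mathscr M(U)\le\Phi(C\Delta).
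\end{equation}
In particular, the following statements hold.
\begin{enumerate}
\item[(i)] If $J=L=\infty$, then $U$ is feasible if and only if $\Delta=0$, and $\mathscr M(U)\asymp\Delta^3b^3/a^4$.
\item[(ii)] If $J$ and $L$ are finite, then $U$ is feasible if and only if $\Delta=0$. Moreover, $\mathscr M(U)\asymp\Delta^4J^4/(aL)^3$ whenever $C\Delta\le\min\{ab/J,a^2/L\}$.
\item[(iii)] If $J<\infty$ and $L=\infty$, then $U$ is feasible when $a^2\ge C\Delta J$, and $\mathscr M(U)>0$ when $a^2<c\Delta J$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound, and shows that $U$ is feasible when this bound is zero.

For the lower bound, let $c$ be as in Theorem~\ref{thm:lower}, and take any $s$ with $\varphi(c\Delta,s)>0$. Since $\beta\le\alpha$, we have $as<c\Delta$. Thus $\kappa=s/\Delta$ is less than $c/a$, and $r_1(0)>\kappa\Delta(0)$ if $C$ is large. At a time when the velocities satisfy \eqref{eq:goal}, their defect is $\Delta$. Theorem~\ref{thm:lower} then gives $\mu\ge\varphi(c\Delta,s)$. Taking the supremum over $s$ proves \eqref{eq:value}.

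It remains to evaluate $\Phi$. In case (i), $\varphi=\Delta bs^2-a^2s^3$, so
\[
\Phi(\Delta)=\frac{4}{27}\,\frac{\Delta^3b^3}{a^4}.
\]
In case (ii), $\varphi$ can be positive only for $s<\Delta/a$. If $\Delta/a\le\min\{b/J,a/L\}$, then $\varphi=\Delta Js^3-aLs^4$ on that range, so
\[
\Phi(\Delta)=\frac{27}{256}\,\frac{\Delta^4J^4}{(aL)^3}.
\]
By monotonicity, $\Phi(\Delta)>0$ for all $\Delta>0$. In case (iii), $\varphi=s^2(\Delta\min\{b,Js\}-a^2s)$, so $\Phi(\Delta)=0$ exactly when $\Delta J\le a^2$.
\end{proof}

In arbitrary units, the miss in (i) is of order $\Delta^3b^3v_0^2/a^4$, and the threshold in (iii) is of order $\sqrt{\Delta Jv_0}$.

Case (iii) is the design model of \cite{SK} with an acceleration bound added. There the bound $J$ enters as a hypothesis for a disturbance observer. Theorem~\ref{thm:value} shows that it also fixes how much acceleration a salvo with unequal look angles requires. By Corollary~\ref{cor:rigid}, such a salvo can no longer be guaranteed once the autopilot has any finite rate limit.

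As an example, take $d=2$ and interceptors twice as fast as the target. An interceptor whose final heading makes the angle $\phi$ with the target's has $-\tan\delta=\sin\phi/(2-\cos\phi)$. The symmetric pair $\phi=\pm90^\circ$ has $\Delta=1$, and the evenly spaced triple $\phi=0,\pm120^\circ$ has $\Delta=2\sqrt3/5$. In cases (i) and (ii), neither is feasible. The one-sided pair $\phi=90^\circ$, $\phi=\arcsin(3/5)$ has $\Delta=0$ and is feasible, and so is the pair formed by a tail chase and a head-on approach.

\section{Concluding Remarks}\label{sec:end}
For agile constant-speed interceptors, the difficulty of a salvo is governed by one number, which in the plane is the spread of the tangents of the terminal look angles. If it is zero, bounded commands achieve an exact salvo against every maneuver. In general, the best guaranteed miss is given by \eqref{eq:value}, up to a constant factor in that number. We have not determined the best constants or the least agility $\lambda$ for which the construction works. The guidance law assumes exact measurements, revises its plan infinitely often as the impact approaches, and does not address collisions between interceptors. The effect of noise and of a finite sampling rate is left open.

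\end{document}
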